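\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\def\O{\Omega}
\def\R{\mathbb{R}}
\def\HH{\mathcal{H}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{remark}
\newtheorem{oss}[teo]{Remark}

\title{Minimizing the sum of the first Dirichlet eigenvalue\\ and the torsional rigidity: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of van den Berg, Buttazzo and Velichkov that a ball is the unique minimizer of $k\lambda_1(\O)+T(\O)$ under a bound on the measure. The proof applies the isoperimetric inequality to the level sets of the difference between a first eigenfunction and the torsion function, and uses neither the Kohler-Jobin nor the Faber-Krahn inequality.
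\end{abstract}

\section{Introduction}\label{sintro}

Many questions in spectral geometry take the form
$$\min\big\{F(\O)\ :\ \O\subset\R^d,\ |\O|\le1\big\},$$
with a cost $F$ defined through the Dirichlet Laplacian of $\O$; the books \cite{bubu05}, \cite{hepi05}, \cite{vel} give an account of the subject. This paper is about the cost
$$F(\O)=k\lambda_1(\O)+T(\O),\qquad k>0,$$
where $\lambda_1$ is the first eigenvalue and $T$ is the torsional rigidity. Replacing $\O$ by a ball of the same measure lowers the first term but raises the second. Nevertheless, van den Berg, Buttazzo and Velichkov showed that for every $k$ the only minimizer is a ball of explicit radius. This is Theorem 4.2 of \cite{bbv}, which we take as the main theorem of that paper.

Their proof is a reduction to the Faber-Krahn inequality and to the Kohler-Jobin inequality
\begin{equation}\label{kj}
T(\O)\ge T(B)\qquad\hbox{if $B$ is a ball with }\lambda_1(B)=\lambda_1(\O),
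\end{equation}
together with their equality cases. The difficulty lies in \eqref{kj}, which by scaling is equivalent to the optimality of the ball for small $k$. A proof of the theorem should therefore be compared with the proofs of \eqref{kj}. We know of three kinds.

\medskip{\it Rearrangement with equal Dirichlet integrals.} Kohler-Jobin \cite{kojo} attaches a modified torsional rigidity to each superlevel set of the eigenfunction and replaces the set by the ball having that rigidity. The heights are then redefined so as to preserve the Dirichlet integral, and the Saint-Venant inequality shows that the $L^2$ norm does not decrease. See \cite{brasco} for a full treatment and \cite{amato} for a summary and a quantitative version.

\medskip{\it Generalized torsion.} One solves $-\Delta v=\alpha v+1$ for each $\alpha<\lambda_1(\O)$ and considers the ball that gives the same value of $\int v\,dx$. A mass comparison theorem and a differentiation formula show that its radius is monotone in $\alpha$, and \eqref{kj} follows as $\alpha\to\lambda_1(\O)$. This approach, connected with \cite{kojo81}, is developed in \cite{frac}, \cite{cfmw}. As observed in \cite{cfmw}, it does not seem to give the equality case.

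\medskip{\it Chiti's comparison theorem.} The simplest proof known to us is the recent one by Villone \cite{villone}. It starts from Chiti's theorem \cite{chiti}, which is obtained from Talenti's level set inequality \cite{talenti}, the Faber-Krahn inequality and an analysis of the crossings of two rearranged eigenfunctions. It then establishes the concavity of a function built from the inverse of the radial eigenfunction, and concludes by Hardy-Littlewood-P\'olya majorization. Uniqueness comes from the equality case of Faber-Krahn.

\medskip Of the ingredients of this last proof we keep only Talenti's level set inequality, whose short derivation we include. We apply it once, to $u-w$, where $u$ is a suitably normalized first eigenfunction and $w$ is the torsion function. If $f=-\Delta u$, then
$$\int_\O|\nabla u|^2\,dx-\int_\O|\nabla w|^2\,dx=\int_\O(f+1)(u-w)\,dx,\qquad-\Delta(u-w)=f-1.$$
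The weight $f+1$ and the source $f-1$ multiply to give a difference of squares, and the two squares are the energies of two radial problems on one ball. In this way the torsional rigidity appears with the required sign.

To our knowledge this use of $u-w$ is new, while the level set technique is that of \cite{talenti}. For fixed $f$ the integral above is a shape functional with sign-changing data. Such functionals, and their relation with the obstacle problem, were studied by Buttazzo and Velichkov \cite{buve}.

The proof consists of Proposition \ref{key} and the elementary computation in Theorem \ref{main}. The companion result of \cite{bbv} for $\lambda_2$ follows as well. In Section \ref{sprod}, which is independent of the rest, we also give a short proof of the estimate in \cite{bbv} for the torsional rigidity of a product.

\section{Setting of the problem}\label{sposit}

A {\it domain} is a nonempty open set of finite measure, not necessarily bounded, connected or regular. Sections \ref{sineq} and \ref{sopt} apply equally to quasi-open sets of finite positive measure. Functions on $\O$ are extended by zero, and Sobolev functions are taken quasi-continuous. The torsion function $w_\O\in H^1_0(\O)$ solves $-\Delta w_\O=1$, and
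$$T(\O)=\int_\O w_\O\,dx=\int_\O|\nabla w_\O|^2\,dx,\qquad
\lambda_1(\O)=\min_{v\in H^1_0(\O)\setminus\{0\}}\frac{\int_\O|\nabla v|^2\,dx}{\int_\O v^2\,dx}.$$
For $d\ge2$ and $k>0$ we study
\begin{equation}\label{pbk}
\min\big\{k\lambda_1(\O)+T(\O)\ :\ \O\subset\R^d,\ |\O|\le1\big\}.
\end{equation}
We write $B_R$ for the ball of radius $R$ and $B(s)$ for the ball of measure $s$, both centered at the origin. We set $\omega_d=|B_1|$, and denote by $p(s)=d\omega_d^{1/d}s^{1-1/d}$ the perimeter of $B(s)$.

\begin{oss}\label{facts}
We shall use the following classical facts.
\begin{itemize}
\item[i)] If $j$ is the first positive zero of the Bessel function $J_{d/2-1}$, then
$$\lambda_1(B_R)=\frac{j^2}{R^2},\qquad T(B_R)=\frac{\omega_dR^{d+2}}{d(d+2)}.$$

\item[ii)] (Isoperimetric inequality, \cite[Chapter 14]{maggi}.) If $0<|A|<\infty$, the perimeter of $A$ satisfies $P(A)\ge p(|A|)$, with equality only if $A$ coincides a.e.\ with a ball.

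\item[iii)] (Coarea formula, \cite{fr}.) If $z\in W^{1,1}(\R^d)$ and $0<a<b$, then
$$\int_{\{a<z\le b\}}|\nabla z|\,dx=\int_a^bP(\{z>t\})\,dt.$$

\item[iv)] (See \cite[Chapter 3]{ll}.) Let $0\le f\in L^2(\R^d)$, and let $f^*$ be the radial nonincreasing function whose superlevel sets have the same measures as those of $f$. Then $\|f^*\|_2=\|f\|_2$, and $\int_Af\,dx\le\int_{B(|A|)}f^*\,dx$ for every set $A$ of finite measure.

\item[v)] A domain $\O$ coincides with $\{w_\O>0\}$ up to a set of capacity zero (see \cite{hepi05}, \cite{vel}). If $H^1_0(A)\subset H^1_0(\O)$, expanding the square gives
$$\int|\nabla(w_\O-w_A)|^2\,dx=T(\O)-T(A).$$
Hence $T(A)\le T(\O)$, with equality only if $A=\O$ up to a set of capacity zero.
\end{itemize}
\end{oss}

\section{An inequality for the torsion and the inverse of the eigenvalue}\label{sineq}

For $\kappa>0$ we put
$$J_\kappa(\O)=\frac{\kappa}{\lambda_1(\O)}-T(\O),\qquad\phi_\kappa(s)=J_\kappa\big(B(s)\big),\qquad\phi_\kappa(0)=0.$$

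\begin{prop}\label{key}
For every domain $\O$ and every $\kappa>0$ there is $m\in[0,|\O|]$ such that
\begin{equation}\label{ekey}
J_\kappa(\O)\le\phi_\kappa(m).
\end{equation}
If this $m$ is positive and equality holds, then $\O$ coincides a.e.\ with a ball of measure $m$.
\end{prop}

\begin{proof}
Let $f\ge0$ be a first eigenfunction of $\O$ with $\int f^2\,dx=\kappa$, and let $u=f/\lambda_1(\O)$, so that $-\Delta u=f$. Set
$$z=u-w_\O,\qquad\mu(t)=|\{z>t\}|,\qquad m=\mu(0),\qquad H(s)=\int_{B(s)}f^*\,dx,$$
and let $M$ be the essential supremum of $z^+$. Since $\int fw_\O\,dx=\int\nabla u\cdot\nabla w_\O\,dx=\int u\,dx$, we have
\begin{equation}\label{first}
J_\kappa(\O)=\int_\O(f+1)z\,dx\le\int_\O(f+1)z^+\,dx\le\int_0^M\big(H(\mu(t))+\mu(t)\big)\,dt,
\end{equation}
where the last step uses $z^+=\int_0^M1_{\{z>t\}}\,dt$ and Remark \ref{facts} iv). This proves \eqref{ekey} if $m=0$, so we assume $m>0$.

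Following Talenti, we test $-\Delta z=f-1$ with $\psi_h=\min\{(z-t)^+/h,1\}\in H^1_0(\O)$, where $t,h>0$. By the coarea formula and the Cauchy-Schwarz inequality,
\begin{align*}
\left(\frac1h\int_t^{t+h}P(\{z>\tau\})\,d\tau\right)^2
&\le\frac{\mu(t)-\mu(t+h)}{h^2}\int_{\{t<z\le t+h\}}|\nabla z|^2\,dx\\
&=\frac{\mu(t)-\mu(t+h)}{h}\int_\O(f-1)\psi_h\,dx.
\end{align*}
As $h\downarrow0$ we have $\psi_h\uparrow1_{\{z>t\}}$. So, by Remark \ref{facts} ii) and iv), for a.e.\ $t\in(0,M)$
\begin{equation}\label{level}
0<p(\mu(t))^2\le P(\{z>t\})^2\le-\mu'(t)\big(H(\mu(t))-\mu(t)\big).
\end{equation}

In particular $H(\mu(t))>\mu(t)$ for these $t$. Now $\mu(t)\to m$ as $t\downarrow0$, and the mean value $H(s)/s$ is nonincreasing, so $H(s)\ge s$ on $(0,m]$. Thus
$$G(s)=\int_0^s\frac{H(\sigma)^2-\sigma^2}{p(\sigma)^2}\,d\sigma$$
is nondecreasing on $[0,m]$; it is finite because $H(\sigma)^2\le\kappa\sigma$. Multiplying \eqref{level} by $(H(\mu)+\mu)/p(\mu)^2$ gives $H(\mu)+\mu\le-(G\circ\mu)'$ a.e.\ in $(0,M)$. Since $G\circ\mu$ is nonincreasing and nonnegative, \eqref{first} yields
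\begin{equation}\label{second}
J_\kappa(\O)\le-\int_0^M(G\circ\mu)'(t)\,dt\le G(m).
\end{equation}

To evaluate $G(m)$, let $v\in H^1_0(B(m))$ be the radial solution of $-\Delta v=f^*$. By the divergence theorem, on $\partial B(s)$ we have $|\nabla v|=H(s)/p(s)$ and $|\nabla w_{B(m)}|=s/p(s)$. Therefore
\begin{equation}\label{third}
G(m)=\int_{B(m)}|\nabla v|^2\,dx-T\big(B(m)\big)
\le\frac{\int_{B(m)}(f^*)^2\,dx}{\lambda_1(B(m))}-T\big(B(m)\big)\le\phi_\kappa(m),
\end{equation}
where we used $\|\nabla v\|_2^2=\int f^*v\,dx\le\lambda_1(B(m))^{-1/2}\|f^*\|_{L^2(B(m))}\|\nabla v\|_2$. This proves \eqref{ekey}.

Suppose that equality holds. By \eqref{first} we have $z\ge0$, so $u\ge w_\O>0$ a.e.\ in $\O$. By \eqref{third}, $f^*$ vanishes a.e.\ outside $B(m)$. Hence $|\O|=|\{f>0\}|\le m$, that is, $\O=\{z>0\}$ a.e. Finally, equality in \eqref{second} forces $P(\{z>t\})=p(\mu(t))$ for a.e.\ $t\in(0,M)$. So, up to a null set, $\{z>0\}$ is an increasing union of balls of bounded radii, which is a ball.
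\end{proof}

\section{The optimal sets}\label{sopt}

What remains is a problem in one variable. By Remark \ref{facts} i),
\begin{equation}\label{phi}
\omega_d^{2/d}\phi_\kappa(s)=\frac{\kappa s^{2/d}}{j^2}-\frac{s^{1+2/d}}{d(d+2)},\qquad
\omega_d^{2/d}\phi_\kappa'(s)=\frac{s^{2/d-1}}{d^2}(s_\kappa-s),\qquad s_\kappa=\frac{2d\kappa}{j^2}.
\end{equation}
Thus on an interval $[0,V]$ the only maximum point of $\phi_\kappa$ is $\min\{s_\kappa,V\}$.

\begin{teo}[{\cite[Theorem 4.2]{bbv}}]\label{main}
Let $d\ge2$, and set
$$k^*_d=\frac{1}{2d\omega_d^{4/d}j^2},\qquad R_k=\left(\frac{2kdj^2}{\omega_d}\right)^{1/(d+4)}.$$
Up to translations and sets of capacity zero, problem \eqref{pbk} has exactly one solution. It is the ball of radius $R_k$ when $0<k\le k_d^*$, and the ball of measure $1$ when $k>k_d^*$.
\end{teo}

\begin{proof}
The condition $k\le k_d^*$ means $|B_{R_k}|\le1$, so the ball in the statement is $B=B_R$ with $R=\min\{R_k,\omega_d^{-1/d}\}$. Put $\Lambda=\lambda_1(B)$ and $\kappa=k\Lambda^2$. Then
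\begin{equation}\label{sk}
s_\kappa=2dkj^2R^{-4}=|B|\,(R_k/R)^{d+4}.
\end{equation}
Either $s_\kappa=|B|\le1$ or $s_\kappa>|B|=1$. In both cases $|B|$ is the only maximum point of $\phi_\kappa$ on $[0,1]$.

Let $|\O|\le1$, and let $m\in[0,1]$ be given by Proposition \ref{key}. Then
\begin{equation}\label{square}
k\lambda_1(\O)+T(\O)=2k\Lambda-J_\kappa(\O)+k\frac{(\lambda_1(\O)-\Lambda)^2}{\lambda_1(\O)}\ge2k\Lambda-\phi_\kappa(m).
\end{equation}
The right-hand side is at least $2k\Lambda-\phi_\kappa(|B|)=k\lambda_1(B)+T(B)$, so $B$ is a minimizer.

If $\O$ is a minimizer too, then $m=|B|$, equality holds in \eqref{ekey}, and $\lambda_1(\O)=\Lambda$, whence $T(\O)=T(B)$. By Proposition \ref{key}, after a translation $\O=B$ a.e. A function of $H^1(\R^d)$ that vanishes a.e.\ outside the ball $B$ belongs to $H^1_0(B)$, so $H^1_0(\O)\subset H^1_0(B)$. By Remark \ref{facts} v), $\O=B$ up to a set of capacity zero.
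\end{proof}

\begin{oss}
The Kohler-Jobin inequality also follows at once from Proposition \ref{key}. Given a ball $B$ with $\lambda_1(B)=\lambda_1(\O)$, choose $\kappa$ so that $s_\kappa=|B|$. Then $J_\kappa(\O)\le\phi_\kappa(m)\le J_\kappa(B)$, which is \eqref{kj}. The equality case is settled as in the last paragraph above.
\end{oss}

For $d\ge2$ the function $\phi_\kappa$ is strictly concave by \eqref{phi}. This gives the result for the second eigenvalue, through the usual splitting into two nodal sets.

\begin{teo}[{\cite[Theorem 4.3]{bbv}}]\label{lambda2}
Let $d\ge2$ and $l>0$. Up to sets of capacity zero, the solutions of
$$\min\big\{l\lambda_2(\O)+T(\O)\ :\ |\O|\le1\big\}$$
are exactly the unions of two disjoint balls of radius $R=\min\{R_{l/2},(2\omega_d)^{-1/d}\}$.
\end{teo}

\begin{proof}
Put $k=l/2$, $B=B_R$, $\Lambda=\lambda_1(B)$ and $\kappa=k\Lambda^2$. By \eqref{sk}, $|B|$ is the only maximum point of $\phi_\kappa$ on $[0,1/2]$.

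Let $|\O|\le1$, and take orthogonal eigenfunctions for $\lambda_1(\O)$ and $\lambda_2(\O)$. If one of them changes sign, let $\O_1,\O_2$ be the sets where it is positive and negative. Otherwise let $\O_1,\O_2$ be the sets where the first and the second are nonzero, which are disjoint by orthogonality. In either case $\lambda_1(\O_i)\le\lambda_2(\O)$. Applying \eqref{square} to $\O_1$ and $\O_2$ we obtain $m_1,m_2\ge0$ with $m_1+m_2\le1$ and
\begin{align*}
l\lambda_2(\O)+T(\O)&\ge\sum_{i=1}^2\big(k\lambda_1(\O_i)+T(\O_i)\big)\ge4k\Lambda-\phi_\kappa(m_1)-\phi_\kappa(m_2)\\
&\ge4k\Lambda-2\phi_\kappa\Big(\frac{m_1+m_2}{2}\Big)\ge l\Lambda+2T(B).
\end{align*}
The last quantity is the cost of two disjoint copies of $B$. In case of equality $m_1=m_2=|B|$, and as in Theorem \ref{main} each $\O_i$ is a translate of $B$ up to capacity zero. Moreover $T(\O)=T(\O_1\cup\O_2)$, and we conclude by Remark \ref{facts} v).
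\end{proof}

\section{Torsional rigidity of a product}\label{sprod}

Theorem 5.1 of \cite{bbv} is a lower bound for the torsional rigidity of a product. It is proved there by heat kernel estimates, with a constant $\mathcal C_{d_2}$ that grows with the dimension. One test function is enough, and shows that $\mathcal C_{d_2}$ can be replaced by $1$. The test function is a product, as in the treatment of rectangles in \cite[Proposition 3.1]{bbv}, and its second factor depends on the distance to the boundary, as in \cite{polya}.

\begin{teo}
Let $M_1\subset\R^{d_1}$ be a domain and let $M_2\subset\R^{d_2}$ be a bounded convex domain, with $d_1,d_2\ge1$. Then
$$T(M_1\times M_2)\ge T(M_1)|M_2|-\lambda_1(M_1)^{-3/2}|M_1|\,\HH^{d_2-1}(\partial M_2).$$
\end{teo}

\begin{proof}
Write $w=w_{M_1}$ and $a=\lambda_1(M_1)^{1/2}$. The Rayleigh quotient of $w$ gives $a^2\|w\|_2^2\le T(M_1)$. Together with $T(M_1)^2\le|M_1|\,\|w\|_2^2$ this gives P\'olya's bound $T(M_1)\le a^{-2}|M_1|$.

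Let $\delta(y)$ be the distance from $y\in M_2$ to $\partial M_2$. The sets $\{\delta>r\}$ are convex subsets of $M_2$, so their perimeters do not exceed that of $M_2$. Since $|\nabla\delta|=1$ a.e., the coarea formula gives
$$\int_{M_2}e^{-2a\delta}\,dy\le\frac{\HH^{d_2-1}(\partial M_2)}{2a}.$$
For every $\psi\in H^1_0(\O)$ we have $T(\O)\ge\int(2\psi-|\nabla\psi|^2)$, the difference being $\|\nabla(w_\O-\psi)\|_2^2$. The choice $\psi(x,y)=w(x)(1-e^{-a\delta(y)})$ yields
\begin{align*}
T(M_1\times M_2)&\ge T(M_1)|M_2|-\big(T(M_1)+a^2\|w\|_2^2\big)\int_{M_2}e^{-2a\delta}\,dy\\
&\ge T(M_1)|M_2|-a^{-1}T(M_1)\,\HH^{d_2-1}(\partial M_2).
\end{align*}
It remains to use P\'olya's bound in the last term.
\end{proof}

\end{document}
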